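# The Price of an Unknown Number of Switches in Dueling Bandits and Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-armed bandits with an oblivious adversary, regret $\tilde O(\sqrt{ST})$ against every arm sequence with $S$ segments can be achieved without knowing $S$. We show that this is impossible in adversarial dueling bandits and in time-varying games with bandit feedback, even if all losses are fixed in advance. Regret is measured against the best sequence in hindsight. For fixed numbers of arms and players, and up to logarithmic factors, not knowing $S$ costs exactly a factor $T^{1/10}$. The upper bound is attained by an efficient algorithm, CoSwitch. In games, it requires all players to run it and to coordinate through shared random bits and a few messages. For dueling bandits with at least four arms we also determine the whole trade-off between static and switching regret. In particular, the best switching regret compatible with static regret $\tilde O(\sqrt T)$ is $\min\{S\sqrt T,\;T^{5/6}+S^{1/3}T^{2/3}\}$, and one algorithm attains it for all $S$.

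**Keywords:** switching regret, dueling bandits, time-varying games, adaptivity

## 1. Introduction

A bandit algorithm that competes with a changing sequence of arms must keep probing arms that look bad. The right amount of probing depends on the number of changes, which is rarely known. Auer, Gajane and Ortner (2019) showed that this knowledge is unnecessary for stochastic rewards: it suffices to check bad arms by randomly placed runs of consecutive samples. They asked whether it is also unnecessary for adversarial rewards. The answer is no for an adaptive adversary (Marinov and Zimmert, 2021) and yes for an oblivious one (Zhang, 2026).

Two basic uses of adversarial bandit algorithms fall between these answers. In learning from preferences, the learner selects two arms and sees which one wins. In learning in games, several learners determine each other's losses. In both cases the environment may be oblivious, yet each choice is evaluated against another choice that adapts. One may hope that this does no harm, since all adapting parties run algorithms of our own design. We show that it has a polynomial cost, which is nevertheless smaller than the cost of an adaptive adversary, and we compute it.

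### 1.1. Related work

With learning rate $\eta$, EXP3.S and its high-probability variants have regret $\tilde O(\eta T+S/\eta)$ (Auer et al., 2002; Auer, 2002; Neu, 2015). They can be run by each player of a game, or for each side of a duel (Ailon et al., 2014; Saha and Gupta, 2022). If $S$ is known, this gives the optimal rate $\tilde O(\sqrt{ST})$. If not, the best fixed rate $\eta=T^{-1/3}$ loses a factor $T^{1/6}$. We know of no better guarantee for general dueling bandits or games, and of no lower bound that excludes free adaptation there.

For stochastic problems, adaptation is free in contextual bandits (Chen et al., 2019) and reinforcement learning (Wei and Luo, 2021). It is also free when only changes of the best arm are counted (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Buening and Saha (2023) and Suk and Agarwal (2023) give adaptive algorithms for dueling bandits. They assume that in each round some arm beats all others, and they compete with that arm. We make no such assumption. Jiang et al. (2023) track equilibria of changing games and observe that testing a deviation can be expensive. Their bounds depend on how much the game changes, whereas ours allow a new game in every round.

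The closest works are those of Qian and Wei (2026) and Zhang (2026). Qian and Wei let negative regret pay for exploration. From Zhang we take four devices:

- local learners with random learning rates,
- their option to follow the main learner,
- the separation of testing rounds from main rounds,
- doubling the main rate once the tests have earned enough credit.

In Zhang's algorithm the main learner can ignore the testing rounds. In a game it cannot, because the tests of one player change the losses of the others. Our main algorithmic contribution is a rule for learning from these rounds late.

### 1.2. Outline

Section 2 states the problem and the results. Section 3 presents CoSwitch and Section 4 bounds its regret. Section 5 proves the lower bounds.

## 2. Problem statement and results

There are $n$ players with $K$ actions each. Loss functions $\ell_{t,i}:[K]^n\to[0,1]$, for rounds $t\le T$ and players $i\le n$, are fixed in advance. In round $t$ the players select a profile $\mathbf a_t$. Player $i$ then observes a value in $[0,1]$ with mean $\ell_{t,i}(\mathbf a_t)$. Given the past, the law of the observations depends only on $t$ and $\mathbf a_t$.

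For $u\in[K]^T$ let $S(u)$ be its number of constant segments, that is, one plus its number of switches. The regret of player $i$ is

$$\mathrm{Reg}_i(u)=\sum_{t=1}^T\big[\ell_{t,i}(\mathbf a_t)-\ell_{t,i}(u_t,\mathbf a_{t,-i})\big],\qquad R_i(S)=\max_{S(u)\le S}\mathrm{Reg}_i(u).$$

In a *dueling bandit* (Yue et al., 2012), a single learner selects arms $a_t,b_t$ and observes the winner. Arm $a$ beats arm $b$ with probability $P_t(a,b)=1-P_t(b,a)$, where the matrices $P_t$ are fixed in advance. The regret is

$$R(S)=\max_{S(u)\le S}\ \frac12\sum_{t=1}^T\big[P_t(u_t,a_t)+P_t(u_t,b_t)-1\big].$$

This is a two-player game in which the loser of the duel has loss 1, and $R(S)\le\frac12(R_1(S)+R_2(S))$. So our upper bounds for games apply to dueling bandits.

The horizon $T$ is known. The notation $\tilde O$ hides factors polynomial in $n$, $K$ and $\log T$.

**Theorem 1** *Suppose all players run CoSwitch with the individual tuning. Then with probability at least $1-1/T$, for all players $i$ and all $S$,*
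$$R_i(S)\le\tilde O\big(T^{1/10}\sqrt{ST}\big).$$

**Theorem 2** *Let $\sqrt T\le B\le T$, and suppose all players run CoSwitch with the pooled tuning for $B$. Then with probability at least $1-1/T$, for all $S$,*
$$\sum_iR_i(S)\le\tilde O\Big(B+\min\Big\{SB,\ \ \frac{ST}{B}+B^{1/6}\sqrt{ST},\ \ \frac{T}{B^{1/3}}+S^{1/3}T^{2/3}\Big\}\Big).$$

The lower bounds hold even for a single learner that controls all players and sees all observations. Define

$$\Phi(B,S)=\sqrt{ST}+\min\Big\{\frac{ST}{B},\ \ \frac{T}{B^{1/3}}+S^{1/3}T^{2/3}\Big\}.$$

**Theorem 3** *There is a constant $c>0$ such that the following hold for all $B\ge1$ and $1\le S\le T$.*

*(a) Suppose a dueling bandit algorithm for $K\ge4$ arms has $\mathbb E R(1)\le B$ on every instance. Then $\mathbb E R(S)\ge c\,\Phi(B,S)$ on some instance.*

*(b) Suppose an algorithm for two-player games with $K\ge3$ has $\mathbb E\,\mathrm{Reg}_1(u)\le B$ for every instance and every constant $u$. Then there are an instance, a player $i$ and a fixed sequence $u$ with $S(u)\le S$ such that*
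$$\mathbb E\,\mathrm{Reg}_i(u)\ge c\min\{ST/B,\ S^{1/3}T^{2/3}\}.$$

**Corollary 4** *Fix $K\ge4$ and $n\ge2$. The following hold for the expected regret, up to logarithmic factors.*

1. *In dueling bandits and in $n$-player games, the smallest $\kappa$ for which one algorithm has regret at most $\kappa\sqrt{ST}$ for all $S$ is $T^{1/10}$.*
2. *In both settings and for every $\alpha<1$, no algorithm has regret $\sqrt{ST}+T^\alpha$ for all $S$.*
3. *In dueling bandits, the smallest worst-case value of $\mathbb E R(S)$ compatible with static regret $B\in[\sqrt T,T]$ is $\Phi(B,S)$. For $B=\sqrt T$, one algorithm attains it for all $S$.*

**Proof** For the first claim, Theorem 1 gives the upper bound. Theorem 3 with $B=\kappa\sqrt T$ and $S\approx T^{2/5}$ gives $\kappa T^{7/10}\gtrsim\min\{T^{9/10}/\kappa,\,T^{4/5}\}$, and hence $\kappa\gtrsim T^{1/10}$.

For the second claim we may assume $\alpha\ge1/2$. Take $B\approx T^\alpha$ and $S\approx T^{(3\alpha-1)/2}$. The lower bound is then of order $T^{(1+\alpha)/2}$, while $\sqrt{ST}+T^\alpha$ is of order $T^{(1+3\alpha)/4}$.

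For the third claim, Theorem 3(a) is matched either by Theorem 2 or by the known bound $\tilde O(\eta T+S/\eta)$ with $\eta=\min\{B,\sqrt{ST}\}/T$. For $B=\sqrt T$, Theorem 2 alone suffices. ∎

By the second claim, even the bandit-over-bandit guarantee $\tilde O(\sqrt{ST}+T^{3/4})$ (Cheung et al., 2019; Auer et al., 2019, Remark 2) has no counterpart in these settings.

### 2.1. Why games are harder, and what can still be done

The calculations in this subsection are informal and are not used in the proofs.

#### 2.1.1. CHECKS CANNOT FULLY PAY FOR THEMSELVES

Regret $R$ against $S$ segments requires exploration that costs about $ST/R$. A single learner recovers this cost by exploiting what it finds. In a game, each round in which one player exploits an advantage $\epsilon$ may cause constant regret to another player. So only about $R$ such rounds are affordable, and they earn $\epsilon R$.

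The smallest advantage that matters is $\epsilon=R/T$. The earnings therefore cover the cost only if $R^2/T\ge ST/R$, that is, if $R\ge S^{1/3}T^{2/3}$.

#### 2.1.2. CHECKS DISTURB WHAT THEY MEASURE

Suppose a fraction $\delta$ of the rounds is used for checks. The other players cannot ignore these $\delta T$ rounds. But if they learn from them at once, they may remove an advantage exactly when it is being checked, just as an adaptive adversary would.

We therefore withhold these observations until the end of a block of $\delta^{-3}$ rounds. Such a block contains the $\delta^{-2}$ samples needed for a check of accuracy $\delta$. Standard bounds for delayed feedback charge the square root of the total delay (Quanrud and Khashabi, 2015), which is $\sqrt{\delta T\cdot\delta^{-3}}$. Our update rule charges each withheld round only for the other *withheld* rounds of its block, which gives $\sqrt{\delta T\cdot\delta^{-2}}$.

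Advantages below $\delta$ are left to the main learner, whose rate $\delta^2$ costs $\delta^2T$. The two costs agree for $\delta=T^{-1/5}$, where both equal $T^{1/10}\sqrt T$.

## 3. The algorithm CoSwitch

By appending rounds with zero loss, we may assume that $T$ is a power of two and that $T\ge\max\{n,K,2^{18}\}$. By rounding, we may assume that $B$ is a power of two in $[\sqrt T,T/32]$. Let $\lceil x\rceil_2$ be the smallest integer power of two that is at least $x$, and put

$$N=1+\log_2T,\qquad\Lambda=8\ln T,\qquad Q=K+\Lambda .$$

**Episodes and tunings.** Each player proceeds in *episodes*. Its rate $\eta$ starts at $\eta_0$ and doubles from one episode to the next. An episode consists of *blocks* of length $m$, which are common to all players. The two tunings are as follows; $d(\epsilon)$ and the credit are explained below.

| | individual tuning | pooled tuning |
|---|---|---|
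| rate $\eta$ | one per player | common |
| $\delta$ | $\lceil T^{-1/5}\rceil_2$ | $\lceil\max\{\sqrt\eta,B^{-1/3}\}\rceil_2$ |
| $\eta_0$ | $\delta^2$ | $B/T$ |
| $m$ | $\delta^{-3}$ | $1/(\eta\delta)$ |
| $d(\epsilon)$ | $\delta$ | $\epsilon$ |
| deciding credit | the player's own | average over the players |

All block lengths are powers of two and never increase, so the blocks partition the horizon.

**Checks.** At the start of each block, the players use shared random bits to draw a *check* $(j,\epsilon,J)$.

- The *tester* $j$ is uniform in $[n]$.
- The *accuracy* $\epsilon$ is uniform in $\mathcal E=\{\delta,2\delta,4\delta,\dots,1\}$.
- With $d=d(\epsilon)$ and the tester's rate $\eta$, the block is cut into *windows* of length $w=m\min\{1,\eta/(d\epsilon)\}$. The window $J$ is uniform among them.

Each round receives a type, again from shared random bits and independently given the check. It is *ordinary* with probability $1/2$. It is a *test round* with probability $\pi_t=\frac d2\mathbf 1\{t\in J\}$. Otherwise it is *idle*.

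Let $\bar p$ be the mean of $\pi_t$ over the draw of the check. It is the same for all rounds of the block. Define

$$(\omega_t,\gamma_t)=\begin{cases}(2(1-\bar p),\ 2\eta)&\text{in ordinary rounds,}\\ (1,\ \eta+\delta)&\text{in test rounds,}\\ (0,\ \eta)&\text{in idle rounds.}\end{cases}$$

**The main learner.** From now on we fix a player and drop its index. For each dyadic interval $I\subseteq[T]$ and each action $a$, the player keeps three numbers $\lambda_{I,a},\nu_{I,a},D_{I,a}$. The pair $(I,a)$ is *active* in round $t$ if $t\in I$. The main distribution is

$$x_t(a)\ \propto\ \sum_{I\ni t}f(\lambda_{I,a}),\qquad f(\lambda)=\frac1\eta\ln\big(1+e^{\eta\lambda}\big).\tag{1}$$

This is a smoothed form of regret matching (Hart and Mas-Colell, 2000) over dyadic intervals (Daniely et al., 2015). The player draws $a_t$ from a distribution $y_t\ge x_t/2$, observes $L_t$, and computes

$$\hat\ell_t(a)=\frac{\omega_tL_t\mathbf 1\{a_t=a\}}{y_t(a)+\gamma_t},\qquad h_t=\hat\ell_t(a_t),\qquad\rho_t(a)=\langle x_t,\hat\ell_t\rangle-\hat\ell_t(a)-8\eta h_t.\tag{2}$$

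**The challenger.** In the test rounds of its window, the tester runs exponential weights with rate $\epsilon$ over $K+1$ experts, starting from uniform weights. The experts recommend the $K$ actions and the distribution $x_t$. Let $c_t$ be the weighted mixture of their recommendations.

In these rounds the tester uses $y_t=(x_t+c_t)/2$. An expert that recommends the distribution $\xi$ is charged $L_t\,\xi(a_t)/y_t(a_t)$. After each update, the weights are mixed with the uniform distribution in proportion $1/T$ (Herbster and Warmuth, 1998).

In all other cases $y_t=x_t$. The *credit* earned in round $t$ is

$$Z_t=L_t\Big(\frac{x_t(a_t)}{y_t(a_t)}-1\Big)\in[-1,1].$$

---

**Algorithm 1** CoSwitch, for one player

1. Set $\eta\leftarrow\eta_0$.
2. **New episode.** Set the credit to 0. For all pairs $(I,a)$, set $\lambda=\nu=-\Lambda/\eta$ and $D=0$.
3. **New block.** Draw the check. The tester starts a fresh challenger.
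4. **For each round $t$ of the block:**
   - Compute $x_t$, draw the type of the round, and play $a_t\sim y_t$. Add $Z_t$ to the credit.
   - In an ordinary round, for each active pair $(I,a)$: set $\nu\leftarrow\nu+\rho_t(a)$ and $\lambda\leftarrow\lambda+2\rho_t(a)$, then clip $\lambda$ to $[\nu-G,\nu+G]$, where $G=2Q\delta^{-2}$.
   - In a test round, for each active pair $(I,a)$: set $D\leftarrow D+\rho_t(a)$. The tester updates its challenger.
5. **End of block.** For all pairs, set $\nu\leftarrow\nu+D$, then $\lambda\leftarrow\nu$ and $D\leftarrow0$.
6. If the deciding credit is at least $200Q\eta T$, double $\eta$ and go to step 2. Otherwise go to step 3.

---

The factor 2 in the update of $\lambda$ is what makes withholding cheap; see Lemma 7.

**Remark 5** Only $KN$ pairs are active at any time, so the updates take $O(K\log T)$ operations per round. In the individual tuning, each player sees only its own observations. Its only messages announce that it has doubled its rate. In the pooled tuning, the players also report their credit after each block.

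## 4. Regret analysis

### 4.1. Preliminaries

The credit never exceeds $T$, so step 6 can only double a rate $\eta\le1/(200Q)$. Hence $\eta\le1/32$ throughout, and there are at most $N$ episodes. Substituting the definitions shows that both tunings satisfy

$$\delta^{-3}\le m\le\delta T,\qquad\eta\delta m\ge1,\qquad\eta T\ge\max\{\delta^{-3},\sqrt T\},\tag{3}$$

and that every check satisfies, with the tester's rate $\eta$,

$$\epsilon^{-2}\le dw\le\delta^{-2},\qquad\epsilon dw\le\eta m.\tag{4}$$

We write $V=T/(m\delta^4)$. By (3),

$$V\le T/\delta\qquad\text{and}\qquad V\le\eta T\delta^{-3}\le(\eta T)^2.\tag{5}$$

We use two standard inequalities in their maximal forms.

- **Azuma.** Consider at most $k$ martingale differences, each bounded by $b$ in absolute value. Except with probability $e^{-s\Lambda}$, all partial sums are at most $b\sqrt{2ks\Lambda}$.
- **Chernoff.** Consider adapted variables in $[0,b]$. Except with probability $e^{-\Lambda}$, every partial sum is at most $b\Lambda$ plus twice the sum of the conditional means.

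They are applied from the start of an episode or of a block. For a statement about a sequence $u$ we take $s=S(u)$. At most $(KT)^s$ sequences have $s$ segments, so

$$\sum_ue^{-S(u)\Lambda}\le2T^{-6}.\tag{6}$$

Counting a statement about all $u$ once, we make at most $3T$ high-probability statements per player. They hold together with probability at least $1-1/T$. All pathwise bounds below refer to this event, while expectations are not conditioned on it.

Here are the first such statements. The expected number of test rounds in a block is at most $\delta^{-2}/2$. In a test round, $h_t\le1/\delta$ and its mean is at most $K$. In any round, $h_t\le1/\eta$ and its mean is at most $2K$. So Chernoff's inequality gives, for each block and each episode $E$,

$$\#\{\text{test rounds of the block}\}\le\delta^{-2}+\Lambda,\qquad\sum_{\substack{\text{test rounds}\\ \text{of the block}}}h_t\le\frac G2,\qquad\sum_{t\in E}h_t\le4KT+\frac\Lambda\eta.\tag{7}$$

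Let $\ell_t(a)$ be the player's loss for action $a$ against the actions that the others actually take. Let $\bar\ell_t(a)$ be its mean when the others draw independently from their main distributions. Define the actual and the *nominal* regret of a round by

$$r_t(a)=\ell_t(a_t)-\ell_t(a),\qquad g_t(a)=\langle x_t,\bar\ell_t\rangle-\bar\ell_t(a).$$

For an episode $E$, write $\mathrm{Reg}_E(u)=\sum_{t\in E}r_t(u_t)$ and $\mathrm{Cr}(E)=\sum_{t\in E}Z_t$.

The *skeleton* of a block consists of its set of ordinary rounds, together with all players' actions and observations in these rounds.

**Lemma 6** *Given the history before a block, its skeleton is independent of its check. The skeleton determines $x_t$, $\bar\ell_t$ and $g_t$ for all players and all rounds of the block.*

**Proof** Inside a block, the values $\lambda$ and $\nu$ change only in ordinary rounds. A round is ordinary with probability $1/2$ whatever the check is. In such a round, all players draw from their main distributions, and the update involves neither the check nor $D$. ∎

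### 4.2. The cost of withholding observations

For a pair $(I,a)$ let $z=\nu+D$. Thus $z+\Lambda/\eta$ is the sum of $\rho_t(a)$ over the rounds of the episode in which the pair has been active, including the withheld rounds. Write $z_+=\max\{z,0\}$.

**Lemma 7** *At the end of each episode, $\sum_{I,a}(z_{I,a})_+^2\le2+8KNG^2T/m=\tilde O(V)$.*

**Proof** Let $F(\lambda)=\int_{-\infty}^\lambda f$. This function is convex, and $\lambda_+^2/2\le F(\lambda)\le e^{\eta\lambda}/\eta^2$. The derivative $f'$ is increasing. It satisfies $f'\le\min\{1,\eta f\}$, and $f'(\lambda+s)\le e^{\eta s}f'(\lambda)$ for $s\ge0$.

Give each pair the potential

$$\Psi=\tfrac12F(\lambda)+\tfrac12F(2z-\lambda).$$

For fixed $z$, this is convex in $\lambda$ and symmetric about $z$. So $\Psi\ge F(z)$, and moving $\lambda$ toward $z$ does not increase $\Psi$. There are at most $2KT$ pairs, and their initial potentials sum to at most 1.

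Since $|\rho_t(a)|\le2h_t$, (7) gives $|D|\le G$ at all times. Therefore $[\nu-G,\nu+G]$ always contains $z$, and clipping does not increase $\Psi$. Step 5 sets $\lambda=z$, so it does not increase $\Psi$ either.

It remains to bound the effect of the increments. Let $\Sigma_t$ be the sum of $f(\lambda)$ over the active pairs. By (1) and (2),

$$\sum_{\text{active }(I,a)}f(\lambda_{I,a})\rho_t(a)=\Sigma_t\langle x_t,\rho_t\rangle=-8\eta h_t\Sigma_t.\tag{8}$$

*Ordinary rounds.* Before clipping, $z$ moves by $\rho=\rho_t(a)$ and $\lambda$ moves by $2\rho$. Hence $2z-\lambda$ does not change. Since $\rho\le2$, Taylor's theorem bounds the increase of $\Psi$ by

$$f(\lambda)\rho+f'(\lambda+4)\rho^2\le f(\lambda)(\rho+2\eta\rho^2).$$

From $x_t(a_t)h_t\le2$ and $\eta h_t\le1$ we get

$$\sum_ax_t(a)\rho_t(a)^2\le x_t(a_t)h_t^2+(8\eta h_t)^2\le2h_t+64\eta h_t\le4h_t.$$

By (8), the total potential does not increase.

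*Test rounds.* Now $\lambda$ is fixed and $z$ moves by $\rho$. By the mean value theorem, $\Psi$ increases by $f(\zeta)\rho$ for some $\zeta$ between the old and the new value of $2z-\lambda$. Since $|z-\lambda|\le2G$ before and after the move, $|\zeta-\lambda|\le4G$. The increase is therefore at most $f(\lambda)\rho+8Gh_t$.

By (8) and (7), the total potential grows by at most $4KNG^2$ per block. There are at most $T/m$ blocks, and $z_+^2\le2\Psi$. ∎

### 4.3. A bound that is useful for large rates

**Lemma 8** *For every episode $E$, every $S$, and every $u$ with $S(u)\le S$,*
$$\mathrm{Reg}_E(u)\le52Q\eta T-\mathrm{Cr}(E)+\tilde O\Big(\frac S\eta+\min\big\{\sqrt{SV},\ S\delta^{-3}\big\}\Big).$$

**Proof** All sums run over $t\in E$.

*The estimated regret.* Partition $E$ into at most $2NS$ dyadic intervals on which $u$ is constant. Lemma 7 and the Cauchy–Schwarz inequality give

$$\sum\rho_t(u_t)\le2NS\Lambda/\eta+\tilde O(\sqrt{SV}).\tag{9}$$

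*The weighted regret.* We have $Z_t=0$ outside test rounds, and $x_t\le2y_t$ always. Hence

$$\omega_tL_t+Z_t=h_t\,(y_t(a_t)+\gamma_t)\frac{x_t(a_t)}{y_t(a_t)}\le\langle x_t,\hat\ell_t\rangle+2\gamma_th_t.$$

Using (2), (7) and $\eta\delta m\ge1$,

$$\begin{aligned}\sum\big(\omega_tL_t-\hat\ell_t(u_t)\big)+\mathrm{Cr}(E)&\le\sum\rho_t(u_t)+12\eta\sum h_t+2\delta\sum_{\text{test rounds}}h_t\\&\le\sum\rho_t(u_t)+50Q\eta T.\end{aligned}\tag{10}$$

Next we use the implicit-exploration argument of Neu (2015). Since $\gamma_t\ge\eta\omega_t$ and $s/(1+s)\le\ln(1+s)$,

$$e^{\eta\hat\ell_t(a)}\le1+\eta\omega_tL_t\mathbf 1\{a_t=a\}/y_t(a).$$

Given the past, the type of the round and the actions of the others, the right-hand side has mean at most $e^{\eta\omega_t\ell_t(a)}$. The maximal inequality for nonnegative supermartingales and (6) thus give, for all $u$,

$$\sum\big(\hat\ell_t(u_t)-\omega_t\ell_t(u_t)\big)\le S(u)\Lambda/\eta.$$

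By Azuma's inequality, $\sum\omega_t(\ell_t(a_t)-L_t)\le\tilde O(\sqrt T)$. Together with (9) and (10), this yields

$$\sum\omega_tr_t(u_t)\le50Q\eta T-\mathrm{Cr}(E)+\tilde O\big(S/\eta+\sqrt{SV}+\sqrt T\big).\tag{11}$$

*Removing the weights.* In test rounds $1-\omega_t=0$. In the other rounds $r_t(u_t)$ has mean $g_t(u_t)$. So, given the past and the check, $(1-\omega_t)r_t(u_t)$ has mean $(\bar p-\pi_t)g_t(u_t)$. By Azuma's inequality, replacing each term by this mean costs at most $\tilde O(\sqrt{ST})$.

By (4), the sum of $(\bar p-\pi_t)g_t(u_t)$ over one block is at most $\delta^{-2}$ in absolute value. By Lemma 6, it has mean zero given the history before the block. Azuma's inequality over the blocks therefore gives

$$\sum(1-\omega_t)r_t(u_t)\le\tilde O\big(\sqrt{ST}+\sqrt{SV}\big).$$

Add this to (11). Finally, the arithmetic–geometric mean inequality and (5) give $\tilde O(\sqrt{ST})\le\eta T+\tilde O(S/\eta)$ and $\tilde O(\sqrt{SV})\le\eta T+\tilde O(S\delta^{-3})$. ∎

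### 4.4. Nominal regret turns into credit

For an accuracy $\epsilon\in\mathcal E$, let $d$ and $w$ be the values used when our player is the tester. For a window $J$, let $S_J(u)$ be the number of segments of $u$ in $J$, and define

$$X_J=\max\Big\{0,\ \max_u\Big[\sum_{t\in J}g_t(u_t)-\frac{4\Lambda S_J(u)}{\epsilon d}\Big]\Big\}.$$

Let $X_k(\epsilon)\in[0,m]$ be the sum of $X_J$ over all windows of block $k$, whether or not they are checked. Let $Y_k$ be the credit earned in block $k$, and let $\mathbb E_k$ denote expectation given the history before that block.

**Lemma 9** *For every block $k$,*
$$\mathbb E_kY_k\ge\sum_{\epsilon\in\mathcal E}\frac{dw}{4nNm}\,\mathbb E_kX_k(\epsilon)-Q\eta m.$$

**Proof** If another player is the tester, then $Y_k=0$. So condition on a check of our player with accuracy $\epsilon$ and window $J$. Let $\mathcal T\subseteq J$ be the set of test rounds.

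First condition also on the skeleton and on $\mathcal T$. Then the challenger faces fixed mean losses $\bar\ell_t$ and fixed recommendations $x_t$. Its algorithm is exponential weights over sequences of experts, in which a sequence with $s$ segments has prior weight at least $e^{-1}((K+1)T)^{-s}\ge e^{-s\Lambda}$. The charges are nonnegative and unbiased, and their weighted second moment has mean at most $\sum_ac_t(a)/y_t(a)\le2K$.

The standard bound for exponential weights therefore limits the expected regret against such a sequence to $s\Lambda/\epsilon+\epsilon K|\mathcal T|$. The conditional mean of $2Z_t$ is $\langle x_t-c_t,\bar\ell_t\rangle$. We compare with the expert $x_t$ and with all action sequences, and find that the conditional mean of $2Y_k$ is at least

$$U-\frac\Lambda\epsilon-\epsilon K|\mathcal T|,\qquad\text{where }U=\max\Big\{0,\ \max_u\Big[\sum_{t\in\mathcal T}g_t(u_t)-\frac{\Lambda S_J(u)}\epsilon\Big]\Big\}.$$

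Now condition on the check only. We have $\frac d2X_J\le U+W$, where

$$W=\max\Big\{0,\ \max_u\Big[\sum_{t\in J}\big(\tfrac d2-\mathbf 1\{t\in\mathcal T\}\big)g_t(u_t)-\frac{\Lambda S_J(u)}\epsilon\Big]\Big\}.$$

For fixed $u$, the summands are martingale differences, bounded by 1, with second moment at most $d/2$. Using $e^s\le1+s+s^2$ for $s\le1$, and summing over the sequences on $J$ as in (6), we get $\mathbb Ee^{\epsilon W}\le2e^{\epsilon^2dw/2}$. Hence $\mathbb EW\le1/\epsilon+\epsilon dw/2$.

Moreover, $\mathbb E|\mathcal T|=dw/2$, and $1/\epsilon\le\epsilon dw$ by (4). By Lemma 6, conditioning on the check does not change the law of $X_J$. Therefore

$$\mathbb E_k[Y_k\mid\text{check}]\ge\frac d4\,\mathbb E_kX_J-Q\epsilon dw.$$

This check has probability $w/(n|\mathcal E|m)$. Sum over $J$ and $\epsilon$, and use $|\mathcal E|\le N$ and $\epsilon dw\le\eta m$. ∎

**Lemma 10** *Every episode $E$ satisfies $\mathrm{Cr}(E)\ge-3Q\eta T$. Moreover, for every $\epsilon\in\mathcal E$ and every $u$ with $S(u)\le S$,*
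$$\mathrm{Reg}_E(u)\le\tilde O\Big(\epsilon T+\frac{\eta T}{d(\epsilon)}+\frac S{\epsilon\,d(\epsilon)}\Big).$$

**Proof** Let $\bar Z_t$ be the mean of $Z_t$ given the past and the check. Then $|\bar Z_t|\le\pi_t$, so the sum of $\bar Z_t$ over a block is at most $\delta^{-2}/2$ in absolute value.

Apply Azuma's inequality first to $\bar Z_t-Z_t$, and then to these block sums. By (3) and (5), the two deviations total at most $2\sqrt{2T\Lambda}+\sqrt{2V\Lambda}\le2Q\eta T$. With Lemma 9, and with $k$ ranging over the blocks of $E$,

$$\mathrm{Cr}(E)\ge\sum_{\epsilon\in\mathcal E}\frac{dw}{4nNm}\sum_k\mathbb E_kX_k(\epsilon)-3Q\eta T.\tag{12}$$

This proves the first claim.

Next, $\mathrm{Cr}(E)\le\tilde O(\eta T)$. Indeed, the deciding credit is below $200Q\eta T$ before the last block of $E$, and that block adds at most $\delta^{-2}+\Lambda$ by (7). In the pooled tuning, we pass from the average to our player's credit by applying the first claim to the other players.

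Since $\eta m/(dw)=\max\{\epsilon,\eta/d\}$, inequality (12) now gives $\sum_k\mathbb E_kX_k(\epsilon)\le\tilde O(\epsilon T+\eta T/d)$. By Chernoff's inequality and $m\le\epsilon T$, the same bound holds for $\sum_kX_k(\epsilon)$.

The numbers $S_J(u)$ sum to at most $S+T/w$, and $T/(\epsilon dw)\le\epsilon T$ by (4). So the definition of $X_J$ yields

$$\sum_{t\in E}g_t(u_t)\le\tilde O\Big(\epsilon T+\frac{\eta T}d+\frac S{\epsilon d}\Big).$$

Finally, given the past and the check, $r_t(u_t)$ has mean at most $g_t(u_t)+2\pi_t$. We have $\sum_{t\in E}2\pi_t\le\delta^{-2}T/m\le\epsilon T$. Azuma's inequality adds $\tilde O(\sqrt{ST})\le\tilde O(\epsilon T+S/\epsilon)$. ∎

### 4.5. Summing over the episodes

In the next lemma, "regret" means one player's regret in the individual tuning. In the pooled tuning it means the average over the players, each with its own sequence $u$.

**Lemma 11** *Consider an episode with rate $\eta'$ together with all later episodes. Their total regret against sequences with at most $S$ segments is at most*
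$$\tilde O\Big(\eta'T+\frac S{\eta'}+\max\min\big\{\sqrt{ST/\delta},\ S\delta^{-3}\big\}\Big),$$
*where the maximum is over the values of $\delta$ in these episodes.*

**Proof** Sum Lemma 8 over the episodes, averaging over the players in the pooled tuning, and use $V\le T/\delta$.

It remains to sum the terms $52Q\eta T-\mathrm{Cr}(E)$. In every episode but the last, this term is at most $-148Q\eta T$ by step 6. In the last, it is at most $55Q\eta T$ by Lemma 10. If there are at least two episodes, the last rate is twice the preceding one, so the sum is negative. Otherwise the sum is at most $55Q\eta'T$. ∎

**Proof of Theorem 1** Here $1\le\delta^5T\le32$, so it suffices to show $R_i(S)\le\tilde O(\sqrt{ST/\delta})$. This is trivial for $S>\delta T$. For $S\le\delta^3T$ it follows from Lemma 11 with $\eta'=\delta^2$.

In the remaining case let $\epsilon=\lceil\sqrt{S/(\delta T)}\rceil_2$, which lies in $\mathcal E$. By Lemma 10, each episode with $\eta\le\epsilon\delta$ has regret $\tilde O(\epsilon T)$. If there are further episodes, the first of them has rate $2\epsilon\delta$. Lemma 11 then bounds their total regret by $\tilde O(\epsilon T)$ as well. ∎

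**Proof of Theorem 2** Lemma 11 with $\eta'=B/T$ and $\delta\ge B^{-1/3}$ gives the bound

$$\tilde O\big(B+ST/B+\min\{B^{1/6}\sqrt{ST},\ SB\}\big).$$

Since $ST/B\le SB$, this covers the first two terms of the minimum.

For the third term let $\epsilon=\lceil\max\{B^{-1/3},(S/T)^{1/3}\}\rceil_2$, so that $S\le\epsilon^3T$. An episode with $\eta\le\epsilon^2$ has $\delta\le\epsilon$. Lemma 10 with $d=\epsilon$ bounds its regret by $\tilde O(\epsilon T)$.

All other episodes have $\delta\ge\epsilon$, and the first of them has $\epsilon^2<\eta'\le\max\{B/T,2\epsilon^2\}$. By Lemma 11, their total regret is $\tilde O(B+\epsilon T)$. ∎

## 5. Lower bounds

### 5.1. Preliminaries

We draw the instance at random before play begins. It consists of $S$ *stages* of length $M=\lfloor T/S\rfloor\ge T/(2S)$. In any remaining rounds, all actions have the same loss. Surplus actions are copies of existing ones.

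Stage $k$ has an independent uniform sign $\sigma_k\in\{+,-\}$. All observations are Bernoulli with means in $[1/4,3/4]$. Given the earlier signs, $\sigma_k$ affects only certain action pairs, which we call *informative*. For such a pair it changes the mean of one observed bit by at most $3\epsilon$.

In each construction $\epsilon\le2c_0$, where $c_0>0$ is a sufficiently small absolute constant. Put

$$H=\Big\lfloor\frac1{1536\,\epsilon^2}\Big\rfloor\ge\frac1{3072\,\epsilon^2}.$$

The *stopped history* of a stage is the history up to its $H$-th informative round, or up to its end if there is no such round. Let $\mathbb E_\pm$ denote expectation given the earlier stages and $\sigma_k=\pm$.

**Lemma 12** *If $\psi\in[0,1]$ is a function of the stopped history and the earlier signs, then $|\mathbb E_+\psi-\mathbb E_-\psi|\le1/8$.*

**Proof** Each informative round contributes at most $(3\epsilon)^2/(3/16)=48\epsilon^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the two laws of the stopped history is at most $1/32$. Now apply Pinsker's inequality. ∎

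For dueling bandits we write $P=\frac12+\frac14A$, where $A$ is skew-symmetric with entries in $[-1,1]$. The *mass* $\mu(a)$ of an arm in a stage is half the number of times it is selected, so the masses sum to $M$. The regret of the stage against arm $a$ is $\frac14A(a,\mu)$, where $A(a,\mu)=\sum_bA(a,b)\mu(b)$.

Let $\Delta_k=\max_aA(a,\mu)$ in stage $k$. By skew-symmetry, $\Delta_k\ge0$. Let $R$ be the worst-case value of $\mathbb ER(S)$. Then

$$\mathbb E\sum_k\Delta_k\le4R.\tag{13}$$

We first recover the classical bound. Take two arms with $A(1,0)=\sigma_k\epsilon$ and $\epsilon=c_0/\sqrt M$, so that $M\le H$. Then $\Delta_k$ equals $\epsilon\mu(0)$ or $\epsilon(M-\mu(0))$, according to the sign. Lemma 12 gives $\mathbb E\Delta_k\ge\frac7{16}\epsilon M$, and so

$$R=\Omega(\sqrt{ST}).\tag{14}$$

Theorem 3(a) follows by taking the largest of (14) and the next two bounds.

### 5.2. Exploitation is limited: $R=\Omega(\min\{ST/B,\ S^{1/3}T^{2/3}\})$

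Let

$$\epsilon=c_0\min\{S/B,\ (S/T)^{1/3}\},\qquad b=\max\{\epsilon,\ 256B/(\epsilon T)\}.$$

If $b>1/2$, then $\epsilon T<512B$. Together with $\epsilon T\le c_0ST/B$ this gives $\epsilon T\le\sqrt{ST}$, and (14) suffices. So assume $b\le1/2$. Since $bM\epsilon^2\le256c_0$, we also have $2bM\le H$.

Take three arms with

$$A(1,0)=\sigma_k\epsilon,\qquad A(0,2)=b,\qquad A(2,1)=1.$$

Write $X_k=\mu(1)$ and $Y_k=\mu(2)$. Then

$$A(0,\mu)=bY_k-\sigma_k\epsilon X_k,\qquad\Delta_k\ge A(2,\mu)\ge X_k-bM.$$

Each informative duel adds $1/2$ to $X_k$, and $2bM\le H$. So $\min\{X_k,bM\}$ is a function of the stopped history, and Lemma 12 gives

$$\mathbb E[\sigma_kX_k]\le\mathbb E[\sigma_k\min\{X_k,bM\}]+\mathbb E\Delta_k\le bM/16+\mathbb E\Delta_k.$$

The expected regret against arm 0 is at most $B$. With (13) and $\epsilon\le b$, this implies

$$\mathbb E\sum_kY_k\le\frac{4B}b+\frac{\epsilon SM}{16}+4R.\tag{15}$$

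On the other hand, if $\sigma_k=+$, then

$$\Delta_k\ge A(1,\mu)\ge\epsilon M-\epsilon X_k-2Y_k\ge\epsilon M/2-\Delta_k-2Y_k.$$

Hence $8R+2\,\mathbb E\sum_kY_k\ge\epsilon SM/4$. Inserting (15) gives

$$16R\ge\frac{\epsilon SM}8-\frac{8B}b\ge\frac{\epsilon T}{16}-\frac{\epsilon T}{32}.$$

Thus $R\ge\epsilon T/512$. ∎

### 5.3. Exploitation earns nothing: $R=\Omega(\min\{ST/B,\ TB^{-1/3}\})$

This construction borrows the idea of adverse selection in markets (Glosten and Milgrom, 1985). Every advantage that the learner discovers is also news about the best fixed arm, and this news cancels the gain.

Since $R(S)$ is nondecreasing in $S$, we may assume $S\le\lceil B^{2/3}\rceil$. Let $\epsilon=c_0S/B$, so that $S\epsilon^2\le1/16$. We must show $R=\Omega(\epsilon T)$. If $M<H$, then $\epsilon T\le\sqrt{ST}$ and (14) suffices. So assume $M\ge H$.

Let $\phi_0=0$, and call stage $k$ *live* if $|\phi_{k-1}|<1/2$. Put $\phi_k=\phi_{k-1}+\sigma_k\epsilon$ in live stages, and $\phi_k=\phi_{k-1}$ otherwise. This is a martingale in $[-1,1]$. By Chebyshev's inequality, each stage is live with probability at least $3/4$.

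There are four arms $p_+,p_-,q_+,q_-$. In stage $k$ let $A(p_+,p_-)=A(q_+,q_-)=0$ and

$$A(p_s,q_r)=\frac r4(s-\phi_k)+\frac\epsilon{32}\qquad(s,r=\pm1).$$

*The $q$-arms are rarely played.* After all the signs, draw $\theta=\pm1$ with mean $\phi_S$. Given the signs and the play up to the end of stage $k$, the mean of $\theta$ is $\phi_k$. So with $U_k=\mu(q_+)+\mu(q_-)$ we have $\mathbb EA(p_\theta,\mu)=\frac\epsilon{32}\mathbb EU_k$.

The static regret bound now gives $\mathbb E\sum_kU_k\le128B/\epsilon$. Let $\mathcal G_k$ be the event $U_k<H/2$. By Markov's inequality,

$$\sum_k\mathbb P(\mathcal G_k^c)\le\frac{256B}{\epsilon H}\le\frac S8.$$

*The learner therefore misses $\phi_k$.* Put $X=\mu(p_+)+\mu(p_-)$ and $Y=\mu(p_+)-\mu(p_-)$. Comparing with the better $q$-arm gives

$$\Delta_k\ge\tfrac14|\phi_kX-Y|-\epsilon M/32.$$

In a live stage define

$$\psi_\pm=\mathbf 1_{\mathcal G_k}\min\Big\{1,\ \frac{|(\phi_{k-1}\pm\epsilon)X-Y|}{\epsilon M}\Big\}.$$

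A stage has at most $2U_k$ informative duels, so Lemma 12 applies to $\psi_\pm$. On $\mathcal G_k$ we have $X\ge M/2$, and hence $\psi_++\psi_-\ge1$ by the triangle inequality.

By Lemma 12, given the earlier stages, $\psi_{\sigma_k}$ has mean at least $\frac12(\mathbb P(\mathcal G_k)-\frac18)$. Summing over the live stages,

$$\mathbb E\sum_{k\text{ live}}\psi_{\sigma_k}\ge\frac12\Big(\frac{3S}4-\frac S8-\frac S8\Big)=\frac S4.$$

Now (13) gives $4R\ge\epsilon SM/16-\epsilon SM/32\ge\epsilon T/64$. ∎

### 5.4. A comparator fixed in advance: proof of Theorem 3(b)

Player 1 has actions $a\in\{0,+,-\}$, and player 2 has actions $b\in\{+,-\}$. Their observations are independent. In a stage with sign $\sigma$, the mean loss of player $i$ is $\frac12-v_i(a,b)$, where

$$v_1(0,b)=0,\qquad v_1(\sigma,b)=\epsilon\mathbf 1\{b=\sigma\},\qquad v_1(-\sigma,b)=-2\epsilon,\qquad v_2(a,b)=\tfrac14\mathbf 1\{b=-a\}.$$

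Here $\epsilon=c_0\min\{S/B,(S/T)^{1/3}\}$. The informative pairs are those with $a\ne0$.

Now let $R$ be the supremum of $\mathbb E\,\mathrm{Reg}_i(u)$ over instances, players and sequences with $S(u)\le S$. Let $N_1$, $N_2$ and $N_3$ be the expected numbers of rounds with $a=-\sigma$, with $(a,b)=(0,\sigma)$, and with $(a,b)=(\sigma,\sigma)$, respectively. Three comparisons give three inequalities:

- Player 1 against the constant action 0: $\ 2\epsilon N_1-\epsilon N_3\le B$.
- Player 2 against $-\sigma_k$: $\ (N_3-N_1)/4\le R$.
- Player 1 against $\sigma_k$: $\ \epsilon(N_1+N_2)\le R$.

The first two imply $N_1\le B/\epsilon+4R$.

Call a pair *wrong for $\sigma$* if $a=-\sigma$ or $(a,b)=(0,\sigma)$. Every pair is wrong for exactly one sign. If a stage has at least $H$ informative rounds, let $\psi_\sigma$ be the fraction of the first $H$ of them that are wrong for $\sigma$. Otherwise, let $\psi_\sigma$ be the fraction of all $M$ rounds that are wrong for $\sigma$.

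Then $\psi_++\psi_-=1$, and Lemma 12 gives $\mathbb E\psi_{\sigma_k}\ge7/16$. Summing over the stages,

$$\frac{7S}{16}\le\frac{N_1}H+\frac{N_1+N_2}M\le3072\,(B\epsilon+4R\epsilon^2)+\frac{2RS}{\epsilon T}.$$

If $R\le\epsilon T/16$, the right-hand side is at most $3072(c_0+c_0^3)S+S/8$. This is a contradiction for small $c_0$. Hence $R>\epsilon T/16$. ∎

## 6. Conclusion

For a single bandit learner, an oblivious environment makes adaptation to the number of switches free. In dueling bandits and games it does not, and the price is $T^{1/10}$. The dueling bandit trade-off has two causes. Exploiting an advantage creates regret elsewhere, and discovering an advantage can change which fixed arm is likely to be best. CoSwitch shows that there is no further obstacle, up to factors polynomial in $K$ and $\log T$.

Three questions remain open. First, our dueling bandit lower bound lets the comparator depend on the realized play. For a comparator fixed in advance, we prove the price $T^{1/10}$ in general games, but not in dueling bandits. Second, for the individual regrets in general games we determine the uniform price but not the whole trade-off. Third, we have not optimized the dependence on $K$ and $n$.
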